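# Semidefinite Programming for Community Detection with Side Information of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp thresholds for community detection with side information usually assume that its distribution is known. This fails for the standard example, the words of a document, because most words are too rare for their rates to be estimated. This paper determines the exact price of not knowing them. Each of the $n$ nodes of a binary censored or stochastic block model carries a bag of words of expected length at most $n^{0.3}$. The vocabulary and the word rates are otherwise arbitrary and unknown. For every such vocabulary we find the exact recovery threshold and, below it, the optimal error exponent. Both are obtained by replacing each word with its number of occurrences in the two communities. A single semidefinite program (SDP), with a linear term built from Good–Turing estimates, attains both limits without knowing any parameter. No estimator does better, even if it is given all the rates up to a renaming of the words.

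## I. Introduction

Exact recovery asks that every node of a random graph be assigned to its community. Its threshold is known for the binary stochastic block model [2], [3] and the censored block model [4], [6]. Semidefinite programming attains these thresholds [5], [6] and the optimal error exponent below them [7].

Non-graph observations, or side information, can move the threshold [8]. Esmaeili, Saad and Nosratinia [1] showed that SDP remains optimal when the log-likelihood ratios of the side information are added to its objective as a linear term. More general channels are treated in [9]–[11]. These thresholds are those of a detector that knows the channel.

The application that motivates [1] is a citation network whose articles carry keywords and abstracts. There the channel has one pair of parameters for each word, and it must be learned from the network itself. Finitely many graph parameters, and smooth edge-weight densities, can be learned without loss [13], [14]. The rates of a word that occurs three times cannot. Yet such words may together carry all the information.

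The closest results on a channel that cannot be learned concern Gaussian features. For an unknown mean vector of given norm and worst-case direction, the threshold was found by Ndaoud [15] without a graph and by Abbe, Fan and Wang [16] with one. A rare word can also be viewed as a hyperedge joining the documents that contain it. Dumitriu and Wang [17] found the threshold for hypergraph block models with hyperedges of bounded size, and their divergence has the same form as ours.

This paper gives a threshold for each individual vocabulary, with no assumption on the shape of the word frequencies. One SDP attains all of these thresholds simultaneously (Theorem 1). The converse holds for estimators tailored to the vocabulary, provided only that they ignore the names of the words (Theorem 2). The known-channel threshold is recovered whenever the corpus has $o(n\log n)$ distinct words (Theorem 3), and this order is sharp.

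The estimator uses the identity of Good and Turing [18] and Robbins [19]. Combining it with empirical frequencies, and competing with an oracle that knows a distribution up to renaming, are ideas from distribution estimation [20], [21]. Related ideas have been used in supervised classification [22], [23]. Two further difficulties arise here. First, the training labels come from the graph and contain errors, whose effect must be small relative to a signal that can be polynomially weak in each word. Second, the converse concerns events of probability near $1/n$, far below the error of the available approximations. Lemma 5 resolves the first difficulty, and a splitting of the vocabulary in Appendix B resolves the second.

*Notation:* $\mathbf J$ is the all-one matrix, $\|\cdot\|$ is the spectral or Euclidean norm, and $\mathrm{Poi}(r;t)=e^{-t}t^r/r!$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

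## II. System Model

The labels $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}$. The graph $G$ and the side information $Y$ are independent given $x$. Constants $a>b>0$ are fixed. For a sign vector $\hat x$, let $\mathrm{err}(\hat x)$ be its Hamming distance to the closer of $\pm x$.

### A. Binary Censored Block Model

Independently for $i<j$, the entry $G_{ij}=G_{ji}$ equals $x_ix_j$ with probability $\frac{a\log n}{2n}$, equals $-x_ix_j$ with probability $\frac{b\log n}{2n}$, and is zero otherwise. This is the model of [1] with flip probability $\xi=b/(a+b)$.

### B. Binary Symmetric Stochastic Block Model

Independently for $i<j$, an edge is present with probability $\frac{a\log n}{n}$ if $x_i=x_j$, and with probability $\frac{b\log n}{n}$ otherwise.

In both models $G_{ii}=0$, and we put
$$S_i=x_i\sum_jG_{ij}x_j,\qquad \bar S=\frac{a-b}{2}\log n,\qquad T=\log\frac ab .$$
Given $x_i$, the variable $S_i$ is a sum of $n-1$ independent terms, equal to $1$ and $-1$ with probabilities $\frac{a\log n}{2n}$ and $\frac{b\log n}{2n}$. Hence
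$$\mathbb E[e^{-\lambda TS_i}\mid x_i]=n^{-g(\lambda)+o(1)},\qquad g(\lambda)=\frac{a+b-a^\lambda b^{1-\lambda}-b^\lambda a^{1-\lambda}}2. \tag{1}$$
Note that $g(\lambda)=g(1-\lambda)$.

### C. Side Information: Words with Unknown Rates

Each node carries a document over a finite vocabulary. Given the labels, the numbers $Y_{iw}$ of occurrences of word $w$ in document $i$ are independent Poisson variables, with mean $u_w$ if $x_i=1$ and $v_w$ if $x_i=-1$. The vocabulary and the rates $\theta=(u,v)$ may depend on $n$ in any way, subject to
$$\sum_wu_w\le n^{0.3},\qquad \sum_wv_w\le n^{0.3}. \tag{2}$$
Zero rates are allowed, and the size of the vocabulary is unrestricted. The expected number of occurrences of $w$ in the corpus is $t_w=n(u_w+v_w)/2$.

An estimator is *anonymous* if the distribution of its output is unchanged when the columns of $Y$ are permuted. It may depend on $a$, $b$ and the list of pairs $(u_w,v_w)$. Any estimator becomes anonymous if the columns are first shuffled at random. Thus a converse for anonymous estimators shows that every estimator fails on some renaming of the vocabulary.

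## III. Detection via SDP

### A. The Good–Turing Exponent

For a pair $\mu=(\mu^+,\mu^-)$ of finite measures on a countable set and $0<\lambda<1$, let
$$D_\lambda(\mu)=\sum_zf_\lambda\big(\mu^+(z),\mu^-(z)\big),\qquad f_\lambda(\alpha,\beta)=\lambda\alpha+(1-\lambda)\beta-\alpha^\lambda\beta^{1-\lambda}.$$
Its supremum over $\lambda$ is the Chernoff–Hellinger divergence of [12]. The exponent for known rates is
$$\Delta_n^*=\sup_{0<\lambda<1}\Big[g(\lambda)+\frac{D_\lambda(\theta)}{\log n}\Big].$$

Now forget the name of each word, and retain only its counts $(r,s)$ in the two communities. The rates become
$$\begin{aligned}\Lambda^+(r,s)&=\sum_wu_w\,\mathrm{Poi}(r;nu_w/2)\,\mathrm{Poi}(s;nv_w/2),\\ \Lambda^-(r,s)&=\sum_wv_w\,\mathrm{Poi}(r;nu_w/2)\,\mathrm{Poi}(s;nv_w/2).\end{aligned} \tag{3}$$
Define
$$\Delta_n=\sup_{0<\lambda<1}\Big[g(\lambda)+\frac{D_\lambda(\Lambda)}{\log n}\Big]. \tag{4}$$
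Passing to a subsequence if necessary, we assume that $\Delta_n\to\Delta\in(0,\infty]$.

### B. The Estimator

*Preliminary labels.* Let $A=G$ in the censored model. In the stochastic block model let $A=G-\hat p\mathbf J$, with $\hat p=n^{-2}\sum_{i,j}G_{ij}$. Start from the signs of a leading eigenvector of $A$, and apply the map $y\mapsto\mathrm{sign}(Ay)$ a total of $\lceil\log n\rceil$ times. Call the result $\tilde x$, and let $n_\pm$ be the sizes of its classes. Set
$$\hat T=\log\frac{\#\{i<j:G_{ij}\tilde x_i\tilde x_j=1\}}{\#\{i<j:G_{ij}\tilde x_i\tilde x_j=-1\}}.$$

*Word weights.* For each node $i$, set document $i$ aside. Let $(r_w,s_w)$ be the counts of $w$ in the remaining documents of the two classes of $\tilde x$, and let $\Phi(r,s)$ be the number of words with counts $(r,s)$. Put $\tau=n^{0.32}$. The *cell* $z_i(w)$ of a word is the pair $(r_w,s_w)$ if $r_w+s_w\le\tau$, and is the word itself otherwise. On these two kinds of cells define
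$$\begin{aligned}\hat\Lambda_i^+(r,s)&=\frac{(r+1)\Phi(r+1,s)}{n_+},&\hat\Lambda_i^+(w)&=\frac{r_w}{n_+},\\ \hat\Lambda_i^-(r,s)&=\frac{(s+1)\Phi(r,s+1)}{n_-},&\hat\Lambda_i^-(w)&=\frac{s_w}{n_-}.\end{aligned} \tag{5}$$
Let $\tilde\Lambda_i^\pm=(1-\frac1{\log n})\hat\Lambda_i^\pm+\frac1{\log n}\hat\Lambda_i^\mp$. The weight of a cell is $\varphi_i=\log(\tilde\Lambda_i^+/\tilde\Lambda_i^-)$, taken to be zero where both terms vanish. The score of node $i$ is
$$h_i=\sum_wY_{iw}\,\varphi_i(z_i(w))-\sum_z\big(\tilde\Lambda_i^+(z)-\tilde\Lambda_i^-(z)\big).$$

*Relaxation.* Put $\tilde y_i=h_i+\tilde x_i\log^{2/3}n$, where the small second term fixes the global sign. We use the lifted relaxation of [1] with this linear term:
$$\begin{aligned}(\hat Z,\hat X)=\arg\max_{Z,X}\ \ &\hat T\langle A,Z\rangle+2X^T\tilde y\\ \text{subject to}\ \ &\begin{bmatrix}1&X^T\\X&Z\end{bmatrix}\succeq0,\qquad Z_{ii}=1\ \text{ for all } i.\end{aligned} \tag{6}$$
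The procedure uses neither $a$, $b$, the rates, nor the size of the vocabulary. It runs in time polynomial in $n$ and the length of the corpus.

### C. Recovery Threshold and Error Exponent

**Theorem 1.** *Under either graph model and any rates satisfying (2), if $\Delta>1$, then w.h.p. $\hat Z=xx^T$. If $\Delta\le1$, then for every $\varepsilon>0$, w.h.p.*
$$\mathrm{err}(\mathrm{sign}\,\hat X)\le n^{1-\Delta+\varepsilon}.$$

*Proof.* See Appendix A.

**Theorem 2.** *Under either graph model and any rates satisfying (2), if $\Delta<1$, then for every sequence of anonymous estimators $\hat x$ and every $\varepsilon>0$, w.h.p.*
$$\mathrm{err}(\hat x)\ge n^{1-\Delta-\varepsilon}.$$
*In particular, the probability of exact recovery tends to zero.*

*Proof.* See Appendix B.

**Remark 1.** The ideal weight $\log(\Lambda^+/\Lambda^-)$ of a cell depends on the whole vocabulary. It vanishes on every cell when $u=v$, and it is infinite on the cell $(1,0)$ when the communities use disjoint vocabularies. No fixed smoothing of the counts reproduces both.

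### D. When Ignorance Is Free

The sum $\sum_w(1-e^{-t_w})$ is the expected number of distinct words in a corpus with balanced communities.

**Theorem 3.** *Assume (2) and $\sum_w(1-e^{-t_w})=o(n\log n)$. Then $\Delta=\lim\Delta_n^*$, and Theorem 2 holds for all estimators, including those that know the rate of every word.*

*Proof.* See Appendix C.

## IV. Numerical Results

The values in this section are evaluations of (4), not simulations. Consider $M$ words and documents of expected length $\ell$. Half of the words have rates $\frac\ell M(1+\delta,1-\delta)$, and the other half have the reverse. Put $t=n\ell/M$. By symmetry the optimal $\lambda$ is $1/2$, and
$$\Delta_n=\frac{(\sqrt a-\sqrt b)^2}2+\frac{\ell}{\log n}\,\mathbb E\Big[1-\sqrt{1-\gamma^2}\Big],\qquad \gamma=\delta\tanh\big((r-s)\,\mathrm{artanh}\,\delta\big).$$
Here $r$ and $s$ are independent Poisson variables with means $t(1\pm\delta)/2$. With known rates, $\gamma$ is replaced by $\delta$.

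For disjoint vocabularies ($\delta=1$), the threshold is
$$\frac{(\sqrt a-\sqrt b)^2}2+\frac{\ell}{\log n}\big(1-e^{-n\ell/M}\big)=1.$$
Table I lists the resulting document lengths. A loss appears as soon as $M$ is of order $n\log n$, so the condition of Theorem 3 cannot be weakened to $O(n\log n)$.

**Table I.** Critical value of $\ell/\log n$ for disjoint vocabularies.

| $a$ | $b$ | Known rates | $M=n\log n$ | $M=10n\log n$ | $M=100n\log n$ |
|---|---|---|---|---|---|
| 3 | 1 | 0.73 | 1.10 | 2.90 | 8.74 |
| 4 | 1 | 0.50 | 0.86 | 2.37 | 7.20 |

For many weak words, let $\delta\to0$ with $\delta^2t\to\kappa\in(0,\infty)$. The retained fraction of the side-information exponent tends to $\mathbb E\tanh^2(\kappa+\sqrt\kappa\,\mathcal N)$, where $\mathcal N$ is standard normal. This exceeds the fraction $\kappa/(1+\kappa)$ of the worst-case Gaussian model [15], [16], because the estimator also learns the distribution of the word effects.

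## V. Conclusion

For bag-of-words side information, not knowing the channel has the same effect as passing each word through a second channel that reports only its two counts. SDP with Good–Turing weights attains the resulting threshold and error exponent for every vocabulary. The results are limited to two communities, Poisson counts and the length bound (2), which is not claimed to be optimal. Exact recovery at $\Delta=1$ is not decided.

## Appendix A: Proof of Theorem 1

We first reduce the theorem to a bound on the scores $h_i$. The letter $c$ denotes positive constants depending only on $a$ and $b$.

**Lemma 1.** *The following hold w.h.p.*

1. *$|\sum_ix_i|\le\sqrt n\log n$, and all degrees are $O(\log n)$. Consequently $x_i(Ax)_i=S_i+o(1)$ for all $i$.*
2. *The matrix $W=A-(\bar S/n)xx^T$ has norm $O(\sqrt{\log n})$.*
3. *$\mathrm{err}(\tilde x)\le n^{1-c}$ and $\hat T=T+o(1)$.*

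*Proof.* Part 1 follows from Chernoff bounds.

For part 2 we use [5, Theorem 5]. It implies that a symmetric matrix with zero diagonal, and independent $[0,1]$-valued entries of mean $O(\log n/n)$ above the diagonal, is w.h.p. within $O(\sqrt{\log n})$ of its mean in norm. Apply this, given $x$, to $G$ or to its positive and negative parts. In the stochastic block model, testing against the all-one vector also gives $|n\hat p-\frac{a+b}2\log n|=O(\sqrt{\log n})$.

For part 3, the Davis–Kahan theorem shows that the initial signs have $O(n/\log n)$ errors. Suppose that $y$ differs from $x$ in $k\le n/8$ places. Then
$$x_i(Ay)_i=S_i+o(1)-2k\bar S/n+x_i(W(y-x))_i .$$
A node with $S_i\ge\bar S/2$ is therefore wrong at the next step only if $|(W(y-x))_i|\ge\bar S/5$. There are $O(k/\log n)$ such nodes. By the Chernoff and Markov inequalities, w.h.p. at most $n^{1-c}$ nodes have $S_i<\bar S/2$. Iteration gives the bound on $\mathrm{err}(\tilde x)$. These errors affect $o(n)$ edges, so the two counts defining $\hat T$ are $(a+o(1))\frac n4\log n$ and $(b+o(1))\frac n4\log n$. ∎

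Replacing $\tilde x$ by $-\tilde x$ negates $\tilde y$ and $\hat X$ and leaves $\hat Z$ unchanged. We may thus assume that $\tilde x$ is close to $x$. Let
$$d_i=\hat Tx_i(Ax)_i+x_i\tilde y_i .$$

**Lemma 2.** *Fix $\varepsilon>0$. Suppose that the conclusions of Lemma 1 hold, and that $d_i\ge\hat T\bar S+\frac12\log^{2/3}n$ for all but $n/\sqrt{\log n}$ nodes. For large $n$, every solution of (6) satisfies*
$$\sum_i(1-x_i\hat X_i)\le\Xi:=\sum_i(\varepsilon\log n-d_i)_+ .$$
*If $\Xi=0$, then $\hat Z=xx^T$.*

*Proof.* Represent the solution as the Gram matrix of unit vectors $\omega_0,\dots,\omega_n$, and put $e_i=x_i\omega_i-\omega_0$. Then $\|e_i\|^2=2(1-x_i\hat X_i)\le4$. Subtracting the optimal value from the objective at $(xx^T,x)$ gives
$$\begin{aligned}0&\ge\sum_id_i\|e_i\|^2-\hat T\sum_{i,j}x_ix_jA_{ij}\langle e_i,e_j\rangle\\&\ge\sum_i\bar d_i\|e_i\|^2-4\Xi-\frac{\hat T\bar S}n\Big\|\sum_ie_i\Big\|^2,\end{aligned}$$
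where $\bar d_i=\max(d_i,\varepsilon\log n)-\hat T\|W\|\ge\frac\varepsilon2\log n$. By Cauchy–Schwarz, $\|\sum_ie_i\|^2\le(\sum_i\bar d_i^{-1})\sum_i\bar d_i\|e_i\|^2$. The hypothesis gives
$$\frac{\hat T\bar S}n\sum_i\frac1{\bar d_i}\le\frac{\hat T\bar S}{\hat T\bar S+\frac13\log^{2/3}n}+O(\log^{-1/2}n)\le1-c\log^{-1/3}n .$$
Thus $\sum_i\|e_i\|^2=O(\log^{-2/3}n)\,\Xi$, which proves both claims. ∎

The function maximized in (4) is concave and nonnegative. Its maximum on $[\eta,1-\eta]$ is therefore at least $1-2\eta$ times its supremum. From now on $\eta>0$ is fixed, $\lambda\in[\eta,1-\eta]$ may depend on $n$, and all estimates are uniform in $\lambda$. We abbreviate $D_\lambda,f_\lambda$ to $D,f$. We write $\alpha\gtrsim\beta$ for $\alpha\ge(1-o(1))\beta-o(\log n)$, and $\alpha\approx\beta$ if this holds in both directions.

Let $\lambda_i=1-\lambda$ if $x_i=1$, and $\lambda_i=\lambda$ otherwise. Let $\mathbb E_i$ denote expectation over document $i$ alone.

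**Lemma 3.** *Condition on $(x,G)$ satisfying Lemma 1. There are events $\mathcal E_i$, each determined by the documents other than $i$, which w.h.p. all hold, and on which*
$$-\log\mathbb E_ie^{-\lambda_ix_ih_i}\gtrsim D(\Lambda),\qquad \mathbb E_ie^{-x_ih_i/2}\le2,$$
*uniformly in $i$ and $(x,G)$.*

Before proving Lemma 3, we deduce the theorem. Bernstein's inequality for $S_i$ and the second bound of Lemma 3 show that, on the events of the two lemmas, the expected number of nodes with $d_i<\hat T\bar S+\frac12\log^{2/3}n$ is at most $n\exp(-c\log^{1/3}n)$. So Lemma 2 applies w.h.p.

Fix a finite $\Delta'<\Delta$, and choose $\eta$ and $\lambda$ with $g(\lambda)+D(\Lambda)/\log n\ge\Delta'$. Let
$$V=\sum_i\exp\big(\lambda_i(2\varepsilon\log n-TS_i-x_ih_i)\big).$$
Integrate first over the documents using Lemma 3, and then over the graph using (1). On the events of the two lemmas, $V$ has expectation at most $n^{1-\Delta'+2\varepsilon+o(1)}$. Hence w.h.p. $V\le n^{1-\Delta'+3\varepsilon}$.

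Since $d_i=TS_i+x_ih_i+o(\log n)$ uniformly in $i$, we have $\Xi\le V/\eta$, and $\Xi=0$ when $V<1$. Each misclassified node contributes at least one to the left side of Lemma 2. As $\Delta'$ and $\varepsilon$ are arbitrary, Theorem 1 follows.

The proof of Lemma 3 needs two auxiliary results. For pairs of measures, put
$$H(\mu)=\sum_z\Big(\sqrt{\mu^+(z)}-\sqrt{\mu^-(z)}\Big)^2,\qquad \rho(\mu,\nu)=\sum_{z,\pm}\Big(\sqrt{\mu^\pm(z)}-\sqrt{\nu^\pm(z)}\Big)^2 .$$
The summands of $D$ and $\rho$ are convex and homogeneous of degree one. So neither quantity increases when cells are merged or a Markov kernel is applied. We refer to this as data processing. Also, $\sqrt\rho$ is a metric, and $\rho$ is at most the $\ell_1$ distance.

**Lemma 4.** *$D(\mu)$ and $H(\mu)$ agree up to factors depending only on $\eta$. If $\rho(\mu,\nu)=o(H(\mu)+\log n)$, then $D(\nu)\approx D(\mu)$.*

*Proof.* Let $y=|\sqrt\alpha-\sqrt\beta|$. The ratio $f_\lambda(\alpha,\beta)/y^2$ extends to a positive continuous function of $(\lambda,\alpha/(\alpha+\beta))$ on $[\eta,1-\eta]\times[0,1]$. This proves the first claim.

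Let $e$ be the distance between $(\sqrt\alpha,\sqrt\beta)$ and $(\sqrt{\alpha'},\sqrt{\beta'})$, and let $\kappa>0$ be small. If $e\le\kappa y$, then $y$ changes by a factor $1+O(\kappa)$ and $\alpha/(\alpha+\beta)$ changes by $O(\kappa)$. Otherwise, both values of $f$ are $O(e^2/\kappa^2)$. Thus for every $\varepsilon>0$ there is $C_\varepsilon$ with
$$|f(\alpha,\beta)-f(\alpha',\beta')|\le\varepsilon y^2+C_\varepsilon e^2 .$$
Sum over the cells. ∎

The next lemma shows that errors in the training labels destroy only a vanishing fraction of the signal, even when the signal is very weak.

**Lemma 5.** *Let $\delta$ be a random variable in $[-1,1]$. Toss $m$ coins with heads probability $q=(1+\delta)/2$, and let $r$ be the number of heads. Let $r'$ be the number of heads after each outcome is independently reversed with probability $\zeta=n^{-c}$. Put $\gamma=\gamma(r)=\mathbb E[\delta\mid r]$ and $\gamma'=\mathbb E[\delta\mid r']$. Uniformly in $m$ and in the law of $\delta$,*
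$$\mathbb E(\gamma-\gamma')^2\le o(1)\,\mathbb E\gamma^2+O(1/n).$$

*Proof.* Note that $\gamma'=\mathbb E[\gamma\mid r']$. Let $\pi(y)=\mathbb P(r=y)$.

*Case $m\le\log^4n$.* The number of reversals is independent of $r$. It is positive with probability at most $m\zeta$, and it exceeds a suitable constant $k$ with probability at most $1/n$.

Call $y$ *thin* if $\pi(y)<\sqrt\zeta\,\pi(y')$ for some $y'$ with $|y'-y|\le k$. Suppose that $y>y'$, the other case being symmetric. For $q\ge1/4$, the binomial probability of $y$ is at least $(3m)^{-k}$ times that of $y'$. Hence
$$\mathbb P(q\ge1/4\mid r=y')\le(3m)^k\sqrt\zeta=o(1),$$
and so $|\gamma(y')|\ge1/3$. It follows that $\pi(y)\le9\sqrt\zeta\,\pi(y')\gamma(y')^2$, and therefore $\mathbb P(r\text{ is thin})\le18k\sqrt\zeta\,\mathbb E\gamma^2$.

Let $\psi$ vanish at thin points and equal $\gamma$ elsewhere. Then $\mathbb E(\gamma-\gamma')^2\le\mathbb E(\gamma(r)-\psi(r'))^2$. Outcomes without reversals contribute at most $\mathbb P(r\text{ is thin})$. If $y$ is not thin, the probability of reaching $r'=y$ with between $1$ and $k$ reversals is at most $(2k+1)m\sqrt\zeta\,\pi(y)$. Outcomes with between $1$ and $k$ reversals therefore contribute at most
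$$2\big(m\zeta+(2k+1)m\sqrt\zeta\big)\mathbb E\gamma^2 .$$
The remaining outcomes contribute $O(1/n)$.

*Case $m>\log^4n$.* Let $\tilde r$ be a conditionally independent copy of $r$ given $r'$. Then
$$\mathbb E(\gamma-\gamma')^2=\tfrac12\mathbb E(\gamma(r)-\gamma(\tilde r))^2 .$$
Given $r$, the count $r'$ has mean $\zeta m+(1-2\zeta)r$ and variance at most $\zeta m$. The pairs $(r,r')$ and $(\tilde r,r')$ have the same law. By Bernstein's inequality, outside an event of probability $O(1/n)$,
$$|r-\tilde r|\le j:=C\big(\sqrt{\zeta m\log n}+\log n\big).$$
Here $j=o(\sigma)$, where $\sigma=\sqrt{m/\log n}$.

By Hoeffding's inequality, $|\delta-(2r/m-1)|=O(1/\sigma)$ except with probability $n^{-2}$. Markov's inequality then gives $\gamma(r)=2r/m-1+o(1)$ except with probability $1/n$, and likewise for $\tilde r$. So outcomes with $r\notin[m/4,3m/4]$ contribute $o(1)\mathbb E\gamma^2+O(1/n)$.

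For $y\in[m/8,7m/8]$ we claim that
$$\mathbb P(|r-y|\le j)\le o(1)\min\{\mathbb P(r\le y),\mathbb P(r>y)\}+O(1/n). \tag{7}$$
It suffices to prove this for fixed $q$ and then average. If $|y-mq|\ge2\sqrt{m\log n}$, Hoeffding's inequality applies. Otherwise, consecutive binomial probabilities on $[y-\sigma,y+\sigma]$ have ratio $1+O(1/\sigma)$. They are all comparable, so (7) holds with factor $O(j/\sigma)$.

The binomial family has monotone likelihood ratios, so $\gamma$ is nondecreasing. (Extend it monotonically to any points of probability zero.) Let $\Gamma=\gamma|\gamma|$, and note that $(\gamma(r)-\gamma(\tilde r))^2\le2|\Gamma(r)-\Gamma(\tilde r)|$. Expand the last difference into increments of $\Gamma$, whose total is at most $2$. By (7), the remaining outcomes contribute at most
$$o(1)\sum_y\big(\Gamma(y+1)-\Gamma(y)\big)\min\{\mathbb P(r\le y),\mathbb P(r>y)\}+O(1/n).$$
The sum is the mean absolute deviation of $\Gamma(r)$ from its median, so it is at most $\mathbb E|\Gamma|=\mathbb E\gamma^2$. ∎

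*Proof of Lemma 3.* Call a word *light* if $t_w\le4\tau$, and *heavy* otherwise. Light words have rates $O(\tau/n)$. Let $\theta_H$ be the rates of the heavy words, and let $\Lambda_L$ be (3) restricted to light words.

Let $\Lambda_L^N$ be defined like $\Lambda_L$, with class sizes $N_\pm=n/2+O(\sqrt n\log n)$ in place of $n/2$. The squared Hellinger distance between Poisson laws with means $\alpha$ and $\beta$ is at most $(\sqrt\alpha-\sqrt\beta)^2$. Data processing therefore gives
$$\rho(\Lambda_L^N,\Lambda_L)=O(n^{0.3}\tau\log^2n/n). \tag{8}$$
We also use that a sum $R$ of independent terms in $[0,B]$ satisfies
$$\mathbb E\big(\sqrt R-\sqrt{\mathbb ER}\big)^2\le\mathrm{Var}(R)/\mathbb ER\le B. \tag{9}$$
There are at most $n^{1.3}$ heavy words. W.h.p. each occurs more than $3\tau$ times, and every document has length at most $2n^{0.3}$.

*Step 1: estimation error.* First form the cells and the estimate $\hat\Lambda$ of (5) from all $n$ documents. Let $\mu^+(z)$ and $\mu^-(z)$ be the sums of $u_w$ and $v_w$ over the words in cell $z$. Let $\tilde u_w,\tilde v_w$ be the average rates in the two classes of $\tilde x$, and define $\tilde\mu$ from them in the same way. Each $\tilde\mu^\pm$ is a mixture of $\mu^\pm$ and $\mu^\mp$, with weight $O(n^{-c})$ on the latter. By convexity, $\rho(\mu,\tilde\mu)=O(n^{-c})H(\mu)$.

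W.h.p. only light words contribute to the $O(\tau^2)$ count cells. Their contributions to $\tilde\mu^\pm(r,s)$ and $\hat\Lambda^\pm(r,s)$ are sums of independent terms of size $O(\tau/n)$. The two sums have the same mean, because
$$(r+1)\,\mathrm{Poi}(r+1;n_+\tilde u_w)=n_+\tilde u_w\,\mathrm{Poi}(r;n_+\tilde u_w).$$
By (9), their expected contribution to $\rho(\tilde\mu,\hat\Lambda)$ is $O(\tau^3/n)=O(n^{-0.04})$.

Now consider the single-word cells. Each of the $O(n^{1.3}/\tau)$ words with $t_w\ge\tau/4$ contributes $O(1/n)$ in expectation, by the first inequality in (9). Their total is $O(n^{-0.02})$. The other words contribute at most $n e^{-c\tau}$ together, by (2) and the Poisson tail bound. Hence w.h.p.
$$\rho(\mu,\hat\Lambda)\le n^{-c}(1+H(\mu)). \tag{10}$$

*Step 2: information retained by the cells.* Let $\Lambda'^+(r,s)=\sum_{w\text{ light}}u_w\mathbb P(r_w=r,s_w=s)$, and define $\Lambda'^-$ likewise. On the count cells, (9) shows that $\rho(\mu,\Lambda')=o(1)$ w.h.p.

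The single-word cells contribute $\sum_wf(u_w,v_w)\mathbf 1\{r_w+s_w>\tau\}$ to $D(\mu)$. The heavy part of this sum is w.h.p. $D(\theta_H)$. The light part concentrates by (9). By data processing, its mean is at least the contribution of the cells with $r+s>\tau$ to $D(\Lambda')$. Lemma 4 gives, w.h.p.,
$$D(\mu)\gtrsim D(\Lambda')+D(\theta_H).$$

Take $N_\pm$ to be the true class sizes. Then $\Lambda'$ arises from $\Lambda_L^N$ by moving each occurrence to the opposite class, with probabilities $\zeta_+,\zeta_-=O(n^{-c})$ for the two classes. Let $\mathsf S$ be the kernel that moves each occurrence with the common probability $\zeta=n^{-c/2}$. The matrix
$$\begin{bmatrix}1-\zeta&\zeta\\\zeta&1-\zeta\end{bmatrix}\begin{bmatrix}1-\zeta_+&\zeta_-\\\zeta_+&1-\zeta_-\end{bmatrix}^{-1}$$
is nonnegative with unit column sums. So $\mathsf S\Lambda_L^N$ is obtained from $\Lambda'$ by a further Markov kernel. By data processing and (8),
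$$D(\Lambda')\ge D(\mathsf S\Lambda_L^N)\approx D(\mathsf S\Lambda_L).$$

For each $m$, give a light word the weight $(u_w+v_w)\mathrm{Poi}(m;t_w)$. Draw a word in proportion to these weights, and let $\delta=(u_w-v_w)/(u_w+v_w)$. In the notation of Lemma 5, the cells with $r+s=m$ contribute to $D(\Lambda_L)$ their total weight times $\mathbb Ef(\frac{1+\gamma}2,\frac{1-\gamma}2)$. Their contribution to $D(\mathsf S\Lambda_L)$ is the same with $\gamma'$.

The integrand is $\gamma^2$ times a positive continuous function. As in Lemma 4, the two integrands differ by at most $\varepsilon\gamma^2+C_\varepsilon(\gamma-\gamma')^2$. The weights sum over all $m$ to at most $2n^{0.3}$, so Lemma 5 gives $D(\mathsf S\Lambda_L)\approx D(\Lambda_L)$. Altogether, w.h.p.,
$$D(\mu)\gtrsim D(\Lambda_L)+D(\theta_H)\ge D(\Lambda). \tag{11}$$

*Step 3: removing one document.* Define $\mu_i$ like $\mu$, using the cells $z_i(w)$. Removing document $i$ affects at most $2n^{0.3}$ words. A word with at most $3\tau$ occurrences carries mass $O(\tau/n)$ in both $\mu$ and $\hat\Lambda$. Any other word keeps its own cell, and its estimate changes by $O(Y_{iw}/n)$.

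Thus $\mu$ and $\hat\Lambda$ change by $O(n^{0.3}\tau/n)$ in $\ell_1$, simultaneously for all $i$. So w.h.p. (10) and the bound $D(\mu_i)\gtrsim D(\Lambda)$ hold for every pair $(\mu_i,\hat\Lambda_i)$, after adjusting the constants. These two statements define $\mathcal E_i$.

*Step 4: exponential moments.* Take $x_i=1$, the other case being symmetric, and drop the index $i$. Given the other documents, the cell counts of document $i$ are independent Poisson variables with means $\mu^+(z)$. Therefore
$$\log\mathbb E_ie^{-(1-\lambda)h}=-D(\tilde\Lambda)+\sum_z(\mu^+-\tilde\Lambda^+)\big(e^{-(1-\lambda)\varphi}-1\big).$$
Since $\hat\Lambda^+-\tilde\Lambda^+$ has the sign of $\varphi$, the sum can only increase if $\tilde\Lambda^+$ is replaced by $\hat\Lambda^+$. Put $e=|\sqrt{\mu^+}-\sqrt{\hat\Lambda^+}|$. On each cell,
$$|\mu^+-\hat\Lambda^+|\le e^2+2e\sqrt{2\tilde\Lambda^+},\qquad |e^{-(1-\lambda)\varphi}-1|\le|e^{-\varphi}-1|\le\log n,$$
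$$\sqrt{\tilde\Lambda^+}\,|e^{-\varphi}-1|\le2\sqrt{\log n}\,\Big|\sqrt{\tilde\Lambda^+}-\sqrt{\tilde\Lambda^-}\Big|.$$
By Cauchy–Schwarz, the sum is at most
$$\rho(\mu,\hat\Lambda)\log n+6\sqrt{\rho(\mu,\hat\Lambda)\,H(\tilde\Lambda)\log n}.$$

By convexity, $\rho(\hat\Lambda,\tilde\Lambda)\le2H(\hat\Lambda)/\log n$. With (10), this shows that $1+H(\mu)$ and $1+H(\tilde\Lambda)$ are comparable, and that $D(\tilde\Lambda)\approx D(\mu)$. Hence
$$\log\mathbb E_ie^{-(1-\lambda)h}\le-(1-o(1))D(\tilde\Lambda)+o(1).$$
Together with (11), this is the first claim. The same inequality at $\lambda=1/2$ gives the second. ∎

## Appendix B: Proof of Theorem 2

We show that many nodes could have their labels reversed without the data becoming much less likely. The notation of Appendix A remains in force. The first lemma lets us reveal the names of the heavy words at no cost.

**Lemma 6.** *Let $m_w$ be Poisson with mean $t_w$, and let $k\ge0$. If*
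$$\sum_w(u_w+v_w)\,\mathbb E\frac{\mathbf 1\{m_w\ge k\}}{m_w+1}=o(\log n), \tag{12}$$
*then the contribution of the cells with $r+s\ge k$ to $D(\Lambda)$ is $\approx\sum_wf(u_w,v_w)\mathbb P(m_w\ge k)$.*

*Proof.* Give each triple $(w,r,s)$ with $r+s\ge k$ the weight
$$(u_w+v_w)\,\mathrm{Poi}(r;nu_w/2)\,\mathrm{Poi}(s;nv_w/2).$$
Let $q_w=u_w/(u_w+v_w)$, and let $\bar q(r,s)$ be its weighted mean over $w$. Form a pair $\mu$ by splitting each weight in the proportions $q_w:1-q_w$, and a pair $\nu$ by using $\bar q$ instead. The two quantities to be compared are $D(\nu)$ and $D(\mu)$.

Squared Hellinger distance is at most relative entropy. So $\rho(\mu,\nu)$ is at most the weighted sum of the binary relative entropies $\mathrm{kl}(q_w\|\bar q)$. The mean minimizes this sum in each cell, so we may replace $\bar q$ by $(r+1)/(m+2)$, where $m=r+s$.

For $r\sim\mathrm{Binom}(m,q)$ we have $\mathbb E[q/(r+1)]\le1/(m+1)$. Jensen's inequality then gives
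$$\mathbb E\,\mathrm{kl}\Big(q\,\Big\|\,\frac{r+1}{m+2}\Big)\le\log\frac{m+2}{m+1}\le\frac1{m+1}.$$
Thus $\rho(\mu,\nu)$ is at most the left side of (12), and Lemma 4 applies. ∎

Condition (12) holds for $k=\tau$, by (2). Heavy words put exponentially small mass on the cells with $r+s<\tau$. Lemmas 4 and 6 and data processing therefore give $D(\Lambda)\gtrsim D(\Lambda_L)+D(\theta_H)$. Consequently, on $[\eta,1-\eta]$,
$$F(\lambda):=g(\lambda)\log n+D_\lambda(\Lambda_L)+D_\lambda(\theta_H)\le(\Delta+o(1))\log n .$$
Let $\lambda$ maximize $F$ on this interval, and write $F,F'$ for the value and derivative there. Concavity and nonnegativity give $-F/(1-\lambda)\le F'\le F/\lambda$. Moreover, $F'>0$ forces $\lambda=1-\eta$, and $F'<0$ forces $\lambda=\eta$. Hence
$$\max\{F+(1-\lambda)F',\ F-\lambda F'\}\le\frac{\Delta+o(1)}{1-\eta}\log n. \tag{13}$$

**Lemma 7.** *Let $\Pi^\pm$ be the laws of independent Poisson counts with means $\mu^\pm$, where $H(\mu)=O(\log n)$. Let $L=\log(\Pi^+/\Pi^-)$, and let $D'$ be the derivative of $D=D_\lambda(\mu)$ in $\lambda$. The set $E=\{|L+D'|\le\log^{2/3}n\}$ satisfies*
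$$\Pi^+(E)=\exp\big(-D-(1-\lambda)D'+o(\log n)\big).$$
*The same holds if the window for $L$ is shifted by a constant.*

*Proof.* The law $\Pi_\lambda=e^D(\Pi^+)^\lambda(\Pi^-)^{1-\lambda}$ is Poisson with means $(\mu^+)^\lambda(\mu^-)^{1-\lambda}$. Under it, $L$ has mean $-D'$ and variance
$$\sum_z(\mu^+)^\lambda(\mu^-)^{1-\lambda}\log^2\frac{\mu^+}{\mu^-}=O(H(\mu)).$$
So $\Pi_\lambda(E)\to1$. On $E$ we have $\Pi^+=e^{-D+(1-\lambda)L}\Pi_\lambda$, which gives the claim. ∎

*Step 1: splitting the vocabulary.* Apply Lemma 7 to $\Lambda_L/J$, where $J$ is a constant, and keep the notation $\Pi^\pm,E$ for the result. Let $p_0=\Pi^+(E)$ and $K_0=\sup_E\Pi^+/\Pi^-$. Both $D(\Lambda_L)$ and its derivative are $O(\log n)$, so we can fix $J$ with
$$p_0\ge n^{-0.001},\qquad K_0\le n^{0.001}.$$
Assign each light word independently and uniformly to one of $J$ groups.

Let $\mathcal F_i$ consist of the grouping, the labels other than $x_i$, and the counts $(r_w,s_w)$ of every word in the two true communities, with document $i$ omitted. Let $C_{ik}$ record, for each $(r,s)$, the number of occurrences in document $i$ of group-$k$ words with counts $(r,s)$. Call document $i$ *simple* in group $k$ if no word of that group occurs in it twice. Put
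$$Q_{ik}^\pm(y)=\mathbb P(\text{document $i$ is simple in group $k$},\ C_{ik}=y\mid\mathcal F_i,\ x_i=\pm1).$$

Fix $x$ with $|\sum_jx_j|\le\sqrt n\log n$, and two nodes $i\ne i'$ with label $1$. Given $\mathcal F_i$ and either value of $x_i$, the vector $C_{ik}$ is Poisson. Its means $\mu^\pm(r,s)$ are the total rates of the group-$k$ words with counts $(r,s)$. These are sums of independent terms of size $O(\tau/n)$, with expectation $\Lambda_L^N/J$. Cells with $r+s>8\tau$ have exponentially small expected mass. By (8) and (9),
$$\mathbb E\rho(\mu,\Lambda_L/J)=O(n^{-0.04}).$$
The corresponding Poisson laws are within $\sqrt\rho$ in total variation.

The probability that some light word occurs twice in documents $i$ and $i'$ together is $O(n^{0.3}\tau/n)$, whatever their labels. Outside this event, $C_{ik}$ and $C_{i'k}$ are unchanged if the counts omit both documents. After that change they are conditionally independent Poisson vectors, and the same estimate applies to their means.

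By Markov's inequality, w.h.p. the grouping has the following two properties for every $k$:

- $\mathbb E\|Q_{ik}^\pm-\Pi^\pm\|_1\le n^{-0.01}$.
- The law of $(C_{ik},C_{i'k})$ is within $n^{-0.01}$ of $\Pi^+\otimes\Pi^+$ in total variation.

By exchangeability, these properties do not depend on the choice of $i$ and $i'$. Fix such a grouping.

Let $B_{ik}$ be the event that document $i$ is simple in group $k$, that $C_{ik}\in E$, and that $Q_{ik}^+(C_{ik})\le2K_0Q_{ik}^-(C_{ik})$. Let $E_0\subseteq E$ be the set where the last inequality fails, and let $e$ be the larger of the two $\ell_1$ errors. Then
$$Q_{ik}^+(E_0)\le K_0\Pi^-(E_0)+e\le\tfrac12Q_{ik}^+(E_0)+(K_0+1)e .$$
So $B_{ik}$ differs from $\{C_{ik}\in E\}$ by an event of probability $O(n^{-0.009})=o(p_0^2)$. It follows that
$$\mathbb P(B_{ik})=(1+o(1))p_0,\qquad \mathbb P(B_{ik}\cap B_{i'k})=(1+o(1))p_0^2. \tag{14}$$
The errors are now relative, so these estimates can be multiplied over the groups.

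*Step 2: counting ambiguous nodes.* Let $B_i$ be the intersection of the following events:

- $x_i=1$ and $|\sum_jx_j|\le\sqrt n\log n$.
- $B_{ik}$ holds for every $k$.
- The heavy-word counts of document $i$ lie in the set of Lemma 7 for $\theta_H$.
- $|TS_i+g'(\lambda)\log n|\le\log^{2/3}n$.

The last condition is that of Lemma 7 for $\mu^+=(\frac a2,\frac b2)\log n$ and $\mu^-=(\frac b2,\frac a2)\log n$. Given $x$, the joint probabilities of the numbers of positive and negative terms of $S_i$ are within a factor $1+o(1)$ of the Poisson ones, for values up to $\log^2n$. Larger values have probability $n^{-\omega(1)}$.

The graph conditions at $i$ and $i'$ are independent given $G_{ii'}$. That entry is nonzero with probability $O(\log n/n)$. It then only shifts the windows by a constant, which changes each probability by a factor $n^{o(1)}$. So these two conditions are independent up to a factor $1+o(1)$.

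Given $x$ and the grouping, the groups, the heavy words and the graph are independent. By (14), $\mathbb P(B_i)=(1+o(1))p$ and $\mathbb P(B_i\cap B_{i'})=(1+o(1))p^2$, where
$$p=\exp\big(-F-(1-\lambda)F'+o(\log n)\big).$$
For small $\eta$, (13) gives $np\to\infty$. By Chebyshev's inequality, w.h.p.
$$\sum_i\mathbf 1_{B_i}\ge np/3. \tag{15}$$

*Step 3: reversing one label.* Return to the unconditioned model. Let $U_i$ consist of $G$, the heavy-word counts of document $i$, and $C_{i1},\dots,C_{iJ}$.

If document $i$ is simple in every group, then $(\mathcal F_i,U_i)$ determines the multiset of triples $(r_w,s_w,Y_{iw})$. Given the counts, the occurrences of each word in the other documents are placed independently and uniformly within the two communities, whatever its rates. So the conditional law of the multiset of columns of $Y$ depends only on $(\mathcal F_i,U_i)$, and not on $x_i$. The same is then true of the output of an anonymous estimator.

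On $B_i$, we have $\mathbb P(G\mid x)/\mathbb P(G\mid x^{(i)})=(1+o(1))e^{TS_i}$, where $x^{(i)}$ is $x$ with label $i$ reversed. Multiply this by the likelihood-ratio bounds for the heavy words and the $J$ groups. Given $\mathcal F_i$, the probability of the observed $U_i$ together with simplicity is then at most
$$K=\exp(-F'+o(\log n))$$
times as large under $x_i=1$ as under $x_i=-1$.

We may assume $\varepsilon<1-\Delta$, and we put $k_0=n^{1-\Delta-\varepsilon}$. Call a node right or wrong according to whichever of $\pm\hat x$ is closer to $x$. Reversing the true label of a right node makes it wrong and adds one error. The last two paragraphs thus give
$$\mathbb P(B_i,\ i\text{ right},\ \mathrm{err}\le k_0)\le K\,\mathbb P(i\text{ wrong},\ \mathrm{err}\le k_0+1).$$
Summing over $i$,
$$\mathbb E\Big[\Big(\sum_i\mathbf 1_{B_i}-k_0\Big)_+\mathbf 1\{\mathrm{err}\le k_0\}\Big]\le K(k_0+1).$$
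By (13), both $np$ and $np/K$ are at least $n^{1-\Delta/(1-\eta)-o(1)}$. For small $\eta$, this exceeds $k_0$ by a positive power of $n$. Together with (15), this shows that $\mathbb P(\mathrm{err}\le k_0)\to0$. ∎

## Appendix C: Proof of Theorem 3

For $k=0$, the left side of (12) equals
$$\sum_w(u_w+v_w)\frac{1-e^{-t_w}}{t_w}=\frac2n\sum_w(1-e^{-t_w})=o(\log n).$$
Lemma 6 gives $D_\lambda(\Lambda)\approx D_\lambda(\theta)$, uniformly on $[\eta,1-\eta]$. Restricting $\lambda$ to this interval reduces $\Delta_n$ and $\Delta_n^*$ by at most a factor $1-2\eta$. Letting $\eta\to0$ proves that $\Delta=\lim\Delta_n^*$.

For the second claim, repeat Appendix B from (13) with every word treated as heavy and with no groups. The statistic $U_i$ then contains all of document $i$, so Step 3 does not require anonymity. ∎
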